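# Consensus conditions of time-delay multi-agent systems with measurement noises between additive and multiplicative

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies scalar agents on a strongly connected digraph whose measurement noise intensities are a power $\alpha\in(0,1)$ of relative states delayed by $\tau_2>0$. The control gain $c(t)$ is non-increasing and non-integrable, with bounded logarithmic derivative. We prove that mean square weak consensus holds if and only if $c(t)\to0$, and almost sure weak consensus if and only if $c(t)\log\int_0^tc\to0$. For strong consensus, square integrability of the gain is replaced by $\int_0^\infty c^{(2-\alpha)/(1-\alpha)}dt<\infty$. This condition is always sufficient. It is necessary when $\alpha<1/2$, and for every $\alpha$ on sufficiently large undirected networks with equal noise coefficients. Small networks have a phase transition: for two agents the exact integrand becomes $c^3/\log(e+1/c)$ at $\alpha=1/2$ and $c^{3/(2-2\alpha)}$ for $\alpha>1/2$. We also obtain an exact test for complete graphs and for three agents. None of these conditions involves the size of the delays, although two agents with $\alpha\ge1/2$ and no delay reach almost sure strong consensus even with a constant gain.

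## 1 Introduction

The control gain of a consensus protocol has to be matched to the measurement noises. Two noise models dominate the literature, and they lead to different designs.

For additive noises the gain must decay. The stochastic approximation conditions $\int_0^\infty c=\infty$ and $\int_0^\infty c^2<\infty$ were shown to be necessary and sufficient for mean square average-consensus by Li and Zhang (2009), and time-delays were included by Liu, Liu, Xie and Zhang (2011). For multiplicative noises, whose intensities are bounded by a multiple of the relative states, a small constant gain suffices (Ni and Li, 2013; Li, Wu and Zhang, 2014).

Zong, Li and Zhang (2019) put both models into one framework, with a delay $\tau_1$ in the measurement term and a delay $\tau_2$ inside the noise intensity. They separated weak consensus, where the agents approach each other, from strong consensus, where they also converge. In neither half of their work do the sufficient conditions depend on $\tau_2$. This delay disappears from the additive model, and it affects only the rate in their multiplicative result.

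These two models are the endpoints $\alpha=0$ and $\alpha=1$ of the intensities $\sigma|x|^\alpha$. The value $\alpha=1/2$ describes shot noise, whose variance is proportional to the signal. So we ask: *what replaces square integrability of the gain between the endpoints, and is the delay in the noise term still harmless there?*

Existing results do not answer this. Networks with both additive and multiplicative noises have been treated by Zong, Li and Zhang (2018), Li and Wang (2018) and Niu and Wu (2026). The bound $|x|^\alpha\le1+|x|$ points to such models, but it discards the vanishing of the noise at agreement and leads back to square integrable gains. Without delay, Hölder diffusion coefficients can produce absorption in finite time (Yin, Khoo, Man and Yu, 2011). Busse (2024, Example 3.9) showed that a delayed drift can prevent such absorption. We know of no necessary and sufficient gain conditions for a delayed Hölder intensity.

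Our results concern scalar agents, strongly connected digraphs, $\tau_1\ge0$, $\tau_2>0$, and the non-increasing gains of Assumption 2.2.

1) **Weak consensus.** The exact conditions are $c(t)\to0$ in mean square and $c(t)\log\int_0^tc\to0$ with probability one. They do not depend on $\alpha$.

2) **Strong consensus.**

- The condition $\int_0^\infty c^{(2-\alpha)/(1-\alpha)}<\infty$ is always sufficient. It is necessary for $\alpha<1/2$, and for all $\alpha$ on large undirected networks with equal noise coefficients.
- For two agents the critical exponent changes to $3/(2-2\alpha)$ when $\alpha>1/2$, with a logarithmic correction at $\alpha=1/2$.
- For complete graphs and for three agents, the exact test is determined by an eigenvalue problem on a sphere. For the remaining networks with $\alpha>1/2$, we give a sufficient condition and a necessary condition, which need not coincide.

3) **The role of $\tau_2$.** Two agents with $\alpha\ge1/2$ and no delay reach almost sure strong consensus with every such gain. An arbitrarily small $\tau_2>0$ therefore changes the set of successful gains, and increasing $\tau_2$ changes it no further.

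Several tools are borrowed. Negative moment bounds by conditional Gaussianity come from Mohammed and Scheutzow (1997); see also Scheutzow (2013). Our energy functional modifies the degenerate functional used by Zong et al. (2019). Homogeneous test functions are familiar from near-critical random walks (Menshikov, Popov and Wade, 2017) and from scaling exponents of elliptic operators (Armstrong, Sirakov and Smart, 2011). The additional difficulty is that, close to agreement, the delayed and current states differ by as much as the state itself, so the delay is not a perturbation there.

Section 2 formulates the problem. Sections 3 and 4 treat weak and strong consensus. Section 5 gives examples and Section 6 concludes. The auxiliary lemmas are proved in the Appendix.

**Notations:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, $e_i$ the $i$th coordinate vector and $\mathbf 1$ the vector of ones. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum. Positive constants $C,\kappa$ may change between lines. They may depend on the system and the initial data, but not on time. The relation $a\asymp b$ means $\kappa b\le a\le Cb$. A process $X$ has *bounded moments* if $\sup_t\mathbb E|X(t)|^k<\infty$ for every $k\geq1$. An inequality between Itô differentials with the same martingale part is an inequality between their drifts.

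## 2 Problem formulation

Consider $N\ge2$ agents on a digraph $\mathcal G$ with adjacency entries $a_{ij}\in\{0,1\}$, $a_{ii}=0$, and Laplacian $\mathcal L$. Write $\Delta_{ji}=x_j-x_i$. The states $x_i(t)\in\mathbb R$ obey

$$dx_i(t)=c(t)\sum_{j}a_{ij}\Big[\Delta_{ji}(t-\tau_1)\,dt+\sigma_{ji}|\Delta_{ji}(t-\tau_2)|^\alpha\,dw_{ji}(t)\Big].\tag{1}$$

This is the model of Zong et al. (2019) with $f_{ji}(x)=\sigma_{ji}|x|^\alpha$. The initial data are deterministic and continuous on $[-\tau,0]$, where $\tau=\tau_1\vee\tau_2$.

**Assumption 2.1.** $\mathcal G$ is strongly connected, the $w_{ji}$ are independent Brownian motions, $\sigma_{ji}>0$, $0<\alpha<1$, $\tau_1\ge0$ and $\tau_2>0$.

**Assumption 2.2.** The gain $c$ is positive and $C^1$ on $[0,\infty)$, $0\le-\dot c\le C_0c$ for some $C_0$, and $\int_0^\infty c(t)dt=\infty$.

Both assumptions are in force throughout, except that Example 5.3 takes $\tau_2=0$. On each interval of length $\tau_2$ the diffusion coefficients are known from the past. Hence (1) has a unique solution, with all moments finite on bounded intervals.

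**Definition 2.1.** *Weak consensus* in mean square (almost surely) means that, for all initial data, $x_i(t)-x_j(t)\to0$ in mean square (almost surely) for all $i,j$. *Strong consensus* means that all $x_i(t)$ converge in that sense to one finite random variable $x^*$.

Let $\Pi$ be the orthogonal projection onto $H=\mathbf 1^\perp$, and put $\delta=\Pi x$ and $B=\Pi\mathcal L|_H$. The eigenvalues of $B$ have positive real parts. Call the initial data *separated* if $\delta\ne0$ everywhere on $[-\tau,0]$. For $y\in H$ define

$$s_i(y)=\sum_ja_{ij}\sigma_{ji}^2|y_j-y_i|^{2\alpha},\qquad A(y)=\Pi\,\mathrm{diag}(s_1(y),\dots,s_N(y))\,\Pi .$$

Let $n(t)$ be the martingale part of $x(t)$. Its components are orthogonal, and

$$d\delta=-c(t)B\delta(t-\tau_1)\,dt+\Pi\,dn,\qquad d\langle n_i\rangle=c^2(t)s_i(\delta(t-\tau_2))\,dt.\tag{2}$$

Connectivity and the Hölder continuity of $|\cdot|^\alpha$ give

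$$\operatorname{tr}A(y)\asymp|y|^{2\alpha},\qquad\|A(y)-A(z)\|\le C|y-z|^\alpha(|y|+|z|)^\alpha.\tag{3}$$

Let $\pi$ be the positive probability vector with $\pi^T\mathcal L=0$. Then $\pi^Tx$ is a martingale and

$$\langle\pi^Tx\rangle(t)\asymp Q(t):=\int_0^tc^2(s)|\delta(s-\tau_2)|^{2\alpha}ds.\tag{4}$$

So, almost surely, $\pi^Tx$ converges on $\Omega_0=\{Q(\infty)<\infty\}$ and oscillates between $\pm\infty$ off $\Omega_0$ (Revuz and Yor, 1999, Proposition V.1.8).

Two scales will appear. Put

$$\beta=2-2\alpha,\qquad\rho(t)=c(t)^{1/\beta},\qquad\ell(t)=\rho(t)^2,\qquad D(t)=|\delta(t)|+\ell(t).$$

Then

$$c^2\rho^{2\alpha}=c\rho^2,\qquad c\ell^\alpha=\ell,\qquad c^2\ell^{-\beta}=1,\qquad cD^\alpha\le D.\tag{5}$$

At $|\delta|\approx\rho$ the noise balances the feedback. At $|\delta|\approx\ell$ the noise accumulated over one delay interval is as large as $\delta$. The first lemma says that $\delta$ cannot stay far below $\ell$.

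**Lemma 2.1.** *For separated initial data, $\sup_{t\ge0}\mathbb E\big[(\ell(t)/|\delta(t)|)^{1/2}\big]<\infty$.*

**Lemma 2.2.** *Suppose that $c(t)\to0$.*

*(a) There are $t_0\ge2\tau$ and an Itô process $V\ge\kappa|\delta|^2$ on $[t_0,\infty)$, with finite moments and martingale part $m$, such that*

$$dV\le-\kappa cV\,dt+C\,dQ+dm,\qquad d\langle m\rangle\le CV\,dQ.\tag{6}$$

*(b) $\mathbb E|\delta(t)|^2\to0$, and the process $\sup_{[t-2\tau,t]}|\delta|$, $t\ge\tau$, has bounded moments.*

*(c) Almost surely on $\Omega_0$, $\delta(t)\to0$ and $\int_0^\infty c|\delta|^2dt<\infty$.*

**Lemma 2.3.** *Suppose that $c(t)\to0$, and let $\omega(t)=\sup_{s,s'\in[t-\tau,t]}|\delta(s)-\delta(s')|$. Then*

$$Z(t)=1+\frac{\omega(t)}{c(t)D(t)^\alpha}$$

*has bounded moments.*

## 3 Weak consensus

### 3.1 Mean square consensus

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, system (1) reaches mean square weak consensus if and only if $c(t)\to0$. If $c(t)\not\to0$ and the initial data are separated, then $\delta(t)$ does not even tend to zero in probability.*

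**Proof.** Sufficiency is Lemma 2.2(b). If $c\not\to0$, then $\inf\ell>0$, so $\mathbb E|\delta(t)|^{-1/2}$ is bounded by Lemma 2.1. This excludes convergence to zero in probability. $\square$

### 3.2 Almost sure consensus

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, system (1) reaches almost sure weak consensus if and only if*

$$\lim_{t\to\infty}c(t)\log\int_0^tc(s)\,ds=0.$$

**Proof.** Define $T_j$ by $\int_0^{T_j}c=j$. By monotonicity, the condition is equivalent to $c(T_j)\log j\to0$.

*Sufficiency.* The condition implies $c\to0$. Put $\bar V(t)=1+\max_{[t_0,t]}V$ and $W=V/\bar V$. For $t\ge t_0+\tau$ we have $\dot Q\le Cc^2\bar V$. Since $\bar V$ increases, (6) gives, as an inequality between increments,

$$dW\le(-\kappa cW+Cc^2)\,dt+d\tilde m,\qquad d\tilde m=dm/\bar V,\qquad d\langle\tilde m\rangle\le Cc^2dt.$$

The quadratic variation of $\tilde m$ over $[T_j,T_{j+1}]$ is at most $Cc(T_j)=o(1/\log j)$. By the exponential martingale inequality and the Borel–Cantelli lemma,

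$$\varepsilon_j:=\max_{[T_j,T_{j+1}]}|\tilde m-\tilde m(T_j)|\to0\quad\text{a.s.}$$

On this interval, variation of constants gives

$$W(t)\le e^{-\kappa\int_{T_j}^tc}\,W(T_j)+Cc(T_j)+2\varepsilon_j .$$

Thus $W\to0$. If $V$ were unbounded, $W$ would tend to $1$ along its record times. So $\bar V$ is bounded and $V\to0$.

*Necessity.* Take separated initial data. By Theorem 3.1 we may assume $c\to0$. Lemmas 2.1 and 2.3 provide $K$ such that each event

$$F_j=\Big\{\ell(T_j)+\sup_{[T_j-\tau,T_j]}|\delta|\le K|\delta(T_j)|\Big\}$$

has probability at least $1/2$. We claim that, for small $\varepsilon$ and large $j$, on $F_j$,

$$\mathbb P\Big(\max_{[T_j,T_{j+1}]}|\delta|\ge\frac\varepsilon4\ \Big|\ \mathcal F_{T_j}\Big)\ge\kappa p_{j+1},\qquad p_j:=\exp\Big(-\frac{C\varepsilon^{1-\alpha}}{c(T_j)}\Big),\tag{7}$$

with $C,\kappa$ independent of $\varepsilon$.

Condition on $\mathcal F_{T_j}$. Choose an edge $a_{il}=1$ maximizing $r_0=|x_i(T_j)-x_l(T_j)|$, so that $|\delta(T_j)|\le Cr_0$. By symmetry assume $x_i(T_j)>x_l(T_j)$. If $r_0\ge\varepsilon$ there is nothing to prove. Since $\ell(T_j)\le Cr_0$, there is a constant $\lambda>0$ with $\lambda c(t)r^\alpha\le r$ for $t\ge T_j$ and $r\ge r_0$. Define

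$$u_k=T_j+k\tau_2,\qquad g_k=\lambda c(u_k)r_k^\alpha,\qquad r_1=r_0,\qquad r_{k+1}=r_k+g_k\quad(k\ge1).$$

Let $r(t)$ interpolate the values $r(u_k)=r_k$ linearly, and let $k_*$ be the first index with $r_{k_*}\ge\varepsilon$. As $g_k\le r_k$, we have $r_{k+1}^{1-\alpha}-r_k^{1-\alpha}\ge\kappa c(u_k)$ for $k\ge1$. Hence $k_*$ is finite and $\sum_{1\le k<k_*}c(u_k)\le C\varepsilon^{1-\alpha}$. For small $\varepsilon$ and large $j$, this yields

$$u_{k_*}\le T_{j+1},\qquad k_*\le1+C\varepsilon^{1-\alpha}/c(T_{j+1}).$$

Let $E_k$ be the event that $|n(t)-n(u_k)-(r(t)-r_k)e_i|\le g_k/16$ on $[u_k,u_{k+1}]$. We show that on $E_0\cap\dots\cap E_k$, with $k<k_*$,

$$|x(t)-x(T_j)-(r(t)-r_0)e_i|\le r(t)/4,\qquad T_j\le t\le u_{k+1}.\tag{8}$$

As long as (8) holds, $x_i(t)-x_l(t)\ge r(t)/2$ and $\sup_{[T_j-\tau,t]}|\delta|\le Cr(t)$. For $t\in[u_k,u_{k+1}]$, the noise contributes at most $\sum_{v\le k}g_v/16\le r_k/8$ to the left side of (8). The drift contributes at most

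$$C\sum_{v\le k}c(u_v)r_v\le C\varepsilon^{1-\alpha}\sum_{v\le k}g_v\le r_k/16 .$$

The total is strictly less than $r(t)/4$. Continuity and induction prove (8).

Now condition on $\mathcal F_{u_k}$, on the event $E_0\cap\dots\cap E_{k-1}$. The components of $n-n(u_k)$ on $[u_k,u_{k+1}]$ are independent Gaussian martingales with variance rates at most $Cg_k^2$. Hence the centered tube of radius $g_k/16$ has probability at least $\kappa$. For $k=0$ this tube is $E_0$.

For $k\ge1$, (8) shows that the $i$th variance rate is at least $\kappa g_k^2$. So the shift $(r(t)-r_k)e_i$ has Cameron–Martin norm at most $C$. Shifting a symmetric set by such a vector retains at least the fraction $e^{-C^2/2}$ of its Gaussian measure. Thus each $E_k$ has conditional probability at least $\kappa$. Multiplying these bounds and using (8) at time $u_{k_*}$ proves (7).

Suppose that $c(T_j)\log j\not\to0$. For small $\varepsilon$, $p_j\ge j^{-1/2}$ for infinitely many $j$. Since $p_j$ is non-increasing, $\sum p_j=\infty$. The ratios $\sum_{j\le J}p_{j+1}1_{F_j}/\sum_{j\le J}p_{j+1}$ lie in $[0,1]$ and have mean at least $1/2$. So $\sum p_{j+1}1_{F_j}=\infty$ with positive probability. By (7) and Lévy's conditional Borel–Cantelli lemma, $\limsup|\delta|\ge\varepsilon/4$ with positive probability. $\square$

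**Remark 3.1.** For additive noises, Zong et al. (2019) proved that the condition of Theorem 3.2 is sufficient. Here the intensity vanishes at agreement, yet the condition cannot be relaxed for any $\alpha<1$.

## 4 Strong consensus

For $0\le\theta\le1$ define

$$\Psi_\theta(c)=\begin{cases}c^{(2-\alpha)/(1-\alpha)},&\theta<2-2\alpha,\\[2pt] c^{(2-\alpha)/(1-\alpha)}/\log(e+1/c),&\theta=2-2\alpha,\\[2pt] c^{(2+\theta)/(2-2\alpha)},&\theta>2-2\alpha,\end{cases}$$

and introduce the gain condition

**(R$_\theta$)** $\quad\int_0^\infty\Psi_\theta(c(t))\,dt<\infty$.

We call (R$_\theta$) *exact* if it is necessary and sufficient both for mean square and for almost sure strong consensus.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold for system (1). Condition (R$_0$) implies both kinds of strong consensus, and either kind implies (R$_1$). Moreover:*

*(a) If $N=2$, then (R$_1$) is exact.*

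*(b) Condition (R$_0$) is exact in each of the following cases:*

- *(b1) $\alpha<1/2$, or $\alpha=1/2$ and $N\ge3$;*
- *(b2) $\mathcal G$ is undirected, $\sigma_{ij}=\sigma_{ji}$ and $\alpha<1-1/N$;*
- *(b3) $\mathcal G$ is undirected, all $\sigma_{ji}$ are equal and $N\ge N_0$, where $N_0$ is an absolute constant.*

*(c) If $\mathcal G$ is complete or $N=3$, then (R$_\theta$) is exact for some $\theta\in(0,1]$ depending only on $\mathcal G$, $\alpha$ and the $\sigma_{ji}$.*

We deduce this from a general criterion. For a $C^2$ function $h$ on $H\setminus\{0\}$, put

$$\mathcal Nh=\tfrac12\operatorname{tr}(A\nabla^2h),\qquad\mathcal Kh=\tfrac12\nabla h^TA\nabla h.$$

For a $C^2$ function $\chi$ of one variable,

$$\mathcal N\chi(h)=\chi'(h)\mathcal Nh+\chi''(h)\mathcal Kh.\tag{9}$$

**Definition 4.1.** A *gauge of degree* $\theta\in(0,1]$ is a positive $C^2$ function $h$ on $H\setminus\{0\}$ with $h(sy)=s^\theta h(y)$ for $s>0$. It is a *subgauge* if $\mathcal Nh\ge0$ and $\mathcal Nh+\mathcal Kh>0$. It is a *supergauge* if $\mathcal Nh\le0$ and $\mathcal Kh>0$.

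The functions $\mathcal Nh$ and $\mathcal Kh/h$ are homogeneous of degree $\theta-\beta$.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold for system (1).*

*(i) Suppose that (R$_0$) holds, or that there is a supergauge of degree $\theta$ and (R$_\theta$) holds. Then both kinds of strong consensus are reached, and $\mathbb Ex^*=\pi^Tx(0)$.*

*(ii) Suppose that there is a subgauge of degree $\theta$ and (R$_\theta$) fails. Then, for all separated initial data, almost surely $\limsup_t\pi^Tx(t)=+\infty$ and $\liminf_t\pi^Tx(t)=-\infty$. Neither kind of strong consensus is reached.*

Both parts use the following preparation. Assume $c\to0$, and enlarge $t_0$ so that $c(t_0)\le1$. Let $g(s)$ be $s^\beta$, $s^\beta\log(e+s)$ or $s^\theta$ according as $\theta<\beta$, $\theta=\beta$ or $\theta>\beta$. Then

$$\Psi(t):=\rho^2/g(1/\rho)\asymp\Psi_\theta(c(t)).$$

Put $Y=|\delta|/\ell$, $k_0=2/(1-\alpha)$ and $\gamma=\alpha(1-\alpha)/2$. Call a time *calm* if $Y\ge Z^{k_0}$. At a calm time,

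$$\omega\le2ZY^{\alpha-1}|\delta|\le2Y^{-(1-\alpha)/2}|\delta|,$$

and (3) gives

$$\sup_{[t-\tau,t]}|\delta|\le3|\delta(t)|,\qquad\|A(\delta(t-\tau_2))-A(\delta(t))\|\le CY^{-\gamma}|\delta(t)|^{2\alpha}.\tag{10}$$

At any other time, (5) gives

$$\sup_{[t-\tau,t]}|\delta|\le2ZD\le4Z^{k_0+1}\ell(t).\tag{11}$$

### 4.1 Sufficient conditions

**Proof of Theorem 4.2(i).** Either hypothesis forces $c\to0$. It suffices to prove $\mathbb EQ(\infty)<\infty$. Indeed, $\pi^Tx$ is then an $L^2$-bounded martingale by (4), and $\delta\to0$ in both senses by Lemma 2.2.

Put $R=|\delta|/\rho$. By (6) and the monotonicity of $c$,

$$\mathbb E\int_{t_0}^Tc|\delta|^2dt\le C+C\,\mathbb EQ(T),\qquad\mathbb EQ(T)\le C+\mathbb E\int_{t_0}^Tc^2|\delta|^{2\alpha}dt.$$

By (5), $c^2|\delta|^{2\alpha}=c\rho^2R^{2\alpha}$. This is at most $K^{-\beta}c|\delta|^2$ when $R>K$. Fixing $K$ large and absorbing, we get

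$$\mathbb EQ(T)\le C+C\,\mathbb E\int_{t_0}^Tc\rho^2R^{2\alpha}1_{\{R\le K\}}dt.\tag{12}$$

Since $c\rho^2=\Psi_0(c)$, this settles (R$_0$), and with it the case $\theta<\beta$.

Now let $h$ be a supergauge of degree $\theta\ge\beta$. Then $2\alpha\ge1\ge\theta$, so $R^{2\alpha}$ may be replaced by $R^\theta$ in (12). Choose a positive non-decreasing $C^2$ function $\chi$, constant near $0$, such that for large $u$

$$\chi(u)=u\log u\quad(\theta=\beta),\qquad\chi(u)=u+u^{1-\gamma/(2\theta)}\quad(\theta>\beta).$$

Note that $\gamma<\beta\le\theta$. The function $G=\chi(h)$ extends to a $C^2$ function on $H$. It satisfies $|y||\nabla G|\le CG$ everywhere. For large $|y|$, $G\asymp g(|y|)$ and $|y|^2\|\nabla^2G\|\le CG$.

Write $y=\delta(t)/\ell(t)$, $y'=\delta(t-\tau_2)/\ell(t)$, and

$$I_1=\tfrac12\operatorname{tr}\big(A(y')\nabla^2G(y)\big),\qquad I_2=\tfrac12\nabla G(y)^TA(y')\nabla G(y).$$

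There is a constant $M$ such that, at calm times with $|y|\ge M$,

$$I_1\le C,\qquad I_2\ge\kappa G^2|y|^{-\beta}.\tag{13}$$

To see this, note that $|I_1-\mathcal NG|\le Cg(|y|)|y|^{-\beta-\gamma}$ by (10). If $\theta=\beta$, this error is bounded, and $\mathcal NG\le\mathcal Kh/h\le C$ by (9). If $\theta>\beta$, (9) gives $\mathcal NG\le-\kappa|y|^{\theta-\beta-\gamma/2}$, which dominates the error. The bound for $I_2$ follows from (10), $\mathcal Kh\ge\kappa|y|^{2\theta-\beta}$ and $\chi'(h)\asymp G/h$.

For $b>0$ define

$$v=\frac{G(y)}{g(1/\rho)},\qquad\phi(v)=\int_0^ve^{-bs^{\beta/\theta}}ds,\qquad U(t,\delta)=\rho^2\phi(v).$$

Both $\phi(v)$ and $v\phi'(v)$ are bounded. Hence the partial derivative at fixed $\delta$ satisfies $|\partial_tU|\le C_b\rho|\dot\rho|$, which is integrable. By Itô's formula and (5), the rest of the drift of $U$ is

$$\Lambda=\Psi\phi'(v)\Big[I_1-\frac c\ell\nabla G^TB\delta(t-\tau_1)\Big]+\frac{\rho^2\phi''(v)}{g(1/\rho)^2}I_2.$$

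We claim that, for suitable $b$ and $k$,

$$\Lambda\le C\Psi Z^k-\kappa c\rho^2R^\theta1_{\{R\le K\}}.\tag{14}$$

At a calm time with $|y|\ge M$, (10), (13) and $|y|^{-\beta}=cR^{-\beta}$ give

$$\Lambda\le C\Psi+c\rho^2\,v\phi'(v)\big[C-\kappa b\,v^{\beta/\theta}R^{-\beta}\big],$$

with constants independent of $b$. If $\theta>\beta$, or if $\theta=\beta$ and $R\ge\rho^{1/2}$, then $v\ge\kappa R^\theta$. Fix $b$ so large that the bracket is at most $-1$ in these cases. Since $v\le C$ when $R\le K$, (14) follows. If $\theta=\beta$ and $R<\rho^{1/2}$, then $c\rho^2(v+R^\theta)\le Cc\rho^{2+\theta/2}\le C\Psi$, and (14) holds again.

At all remaining times, $|y|$, $|y'|$ and $|\delta(t-\tau_1)|/\ell$ are at most $CZ^{k_0+1}$, by (10) and (11). Since $\phi'\le1$ and $\phi''\le0$, we have $\Lambda\le C\Psi Z^k$ for some $k$. Also $c\rho^2R^\theta=c\rho^{2+\theta}|y|^\theta\le C\Psi Z^k$. This proves (14).

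Finally, $U\ge0$. Taking expectations in Itô's formula and using Lemma 2.3, we obtain

$$\mathbb E\int_{t_0}^\infty c\rho^2R^\theta1_{\{R\le K\}}dt\le C+C\int_{t_0}^\infty\Psi\,dt<\infty .$$

Together with (12), this gives $\mathbb EQ(\infty)<\infty$. $\square$

### 4.2 Necessary conditions

In this subsection $r=D/\rho$, and $\int^T$ stands for $\int_{t_0}^T\cdot\;dt$. The symbol $O(1)$ denotes a random quantity that stays bounded as $T\to\infty$.

**Lemma 4.3.** *Suppose that $c\to0$ and that $h$ is a subgauge of degree $\theta$. Let $\beta\vee(\theta-\gamma)\le q<2$ and $p=q\vee\theta$. Put $g_q(s)=s^p$ if $q\ne\theta$, and $g_q(s)=s^p\log(e+s)$ if $q=\theta$. For $M\ge1$ define*

$$\Phi=\frac{\rho^2}{g_q(1/\rho)},\quad y=\frac{\delta(t)}{M\ell(t)},\quad y'=\frac{\delta(t-\tau_2)}{M\ell(t)},\quad\Theta=\begin{cases}|y'|^{2\alpha},&|y|\le1,\\|y|^{q-\beta},&|y|>1.\end{cases}$$

*There are $\kappa,C,k,M_0$, independent of $M$, such that for each $M\ge M_0$, almost surely on $\Omega_0$,*

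$$\int^T\Phi\,(\kappa\Theta-CM^{-2}Z^k)\le CM^\beta\int^T(c\rho^2r^p+c\Phi Z^k)+O(1).\tag{15}$$

**Proof.** Normalize $h$ so that $h\le1$ on the unit ball. Let $\chi\in C^2$ vanish on $[0,1]$ and satisfy $\chi''(u)=(u-1)u^{q/\theta-3}$ for $u\ge1$. For $u\ge2$, both $\chi'(u)$ and $u\chi''(u)$ are at least $\kappa u^{q/\theta-1}$. By (9), $\mathcal N\chi(h)\ge0$ everywhere, and $\mathcal N\chi(h)\ge\kappa|y|^{q-\beta}$ where $h\ge2$.

Take a smooth compactly supported $\zeta\ge0$ equal to $1$ near $\{h\le2\}\cup\{0\}$. For a small $\eta>0$, the function $G=\chi(h)+\eta\zeta|y|^2$ is $C^2$ and equals $\eta|y|^2$ on the unit ball. Since $\mathcal N|y|^2=\operatorname{tr}A$, it satisfies, for $|y|\ge1$,

$$\mathcal NG\ge\kappa|y|^{q-\beta},\qquad G+|y||\nabla G|+|y|^2\|\nabla^2G\|\le Cg_q(|y|)\le C|y|^{(q+\gamma)\wedge2}.\tag{16}$$

Apply Itô's formula to $U(t,\delta)=\Phi G(y)$. Fix $p'\in(p,2)$. Since $1+|y|\le r/\rho$,

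$$\Phi g_q(1+|y|)\le CS,\qquad S:=\rho^2(r^p+r^{p'})=\rho^{2-p}D^p+\rho^{2-p'}D^{p'}.$$

Consequently

$$0\le U\le CS,\qquad|\partial_tU|\le CS|\dot\rho|/\rho,\qquad|\nabla_\delta U|\le CS/D\le C(1+D).$$

The last step uses $S\le2(\rho^2+D^2)$ and $\rho^2\le D$.

On $\Omega_0$ the process $D$ is bounded. Hence $U$ is bounded. The derivative $\partial_tU$ is integrable, because $\rho$ is monotone and $p,p'<2$. The martingale part of $U$ has finite quadratic variation, so it converges. These three contributions are $O(1)$.

Consider the feedback term $-c\nabla_\delta U^TB\delta(t-\tau_1)$. At calm times, its modulus is at most $CcS\le Cc\rho^2r^p+CcD^2$ by (10). Here $cD^2\le2c|\delta|^2+Cc\Phi$, and $c|\delta|^2$ is integrable on $\Omega_0$. At other times, its modulus is at most $Cc\Phi Z^k$ by (11) and (16).

By (5), the second-order term equals $M^{-\beta}\Phi I$, where $I=\frac12\operatorname{tr}(A(y')\nabla^2G(y))$. There are three cases.

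- If $|y|\le1$, then $I=\eta\operatorname{tr}A(y')\ge\kappa\Theta$.
- If $|y|>1$ and the time is calm, then (10), (16) and $Y=M|y|$ give $I\ge(\kappa-CM^{-\gamma})\Theta$.
- If $|y|>1$ and the time is not calm, then $M<Y<Z^{k_0}$. By (11), $|I|+\Theta\le CZ^{k'}\le CM^{-2}Z^{k'+2k_0}$ for some $k'$.

So $I\ge\kappa\Theta-CM^{-2}Z^k$ for large $M$, and (15) follows. $\square$

**Proof of Theorem 4.2(ii).** We show that $\mathbb P(\Omega_0)=0$. By (4), this gives the oscillation. It also excludes mean square strong consensus, which would imply $\mathbb EQ(\infty)<\infty$.

If $c\not\to0$, Lemma 2.1 and Fatou's lemma give $\liminf_TT^{-1}\int_0^T|\delta|^{-1/2}dt<\infty$ a.s. Jensen's inequality then gives $Q(\infty)=\infty$. So assume $c\to0$. We will use Lemma 4.3 at most twice, and take $k$ large enough for both uses.

*Step 1.* We show that for every $\varepsilon>0$, almost surely on $\Omega_0$,

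$$\int^Tc\rho^2r^{\theta\vee\beta}\le\varepsilon\int^T\Psi Z^k+O(1).\tag{17}$$

First, $c\rho^2r^2\le2c|\delta|^2+2c\ell^2$ and $c\ell^2=o(\Psi)$. So (17) holds with $r^2$ in place of $r^{\theta\vee\beta}$.

If $\theta<\beta$, then $c\rho^2=\Psi$, and (17) follows from $r^\beta\le\varepsilon+C_\varepsilon r^2$.

If $\theta\ge\beta$, apply Lemma 4.3 with $q=\theta+\beta/2\le3/2$ and $M=M_0$. Then $\Phi=\rho^{2+q}=o(\Psi)$, and

$$c\rho^2r^{q-\beta}=\Phi(1+Y)^{q-\beta}\le C\Phi(1+\Theta).$$

Hence

$$\int^Tc\rho^2r^{q-\beta}\le C\int^Tc\rho^2r^q+C\int^T\Phi Z^k+O(1).$$

Use $Cr^q\le\frac12r^{q-\beta}+C'r^2$ to absorb the first term on the right. Since $r^\theta\le r^{q-\beta}+r^2$, we obtain (17).

*Step 2.* Apply Lemma 4.3 with $q=\beta\vee(\theta-\gamma)$. Now $g_q=g$, $\Phi=\Psi$ and $p=\theta\vee\beta$. With $\xi(t)=|\delta(t-\tau_2)|/\ell(t)$, we have

$$\Theta\ge M^{-2\alpha}(1\wedge\xi^{2\alpha}).$$

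Write $[F]_T=\int^T\Psi F\big/\int^T\Psi$. By Lemmas 2.1 and 2.3, the mean of $[1+Z^k+\xi^{-1/2}]_T$ is bounded in $T$. By Fatou's lemma, almost surely there are a finite $\Xi$ and a sequence of times $T\to\infty$ along which this average is at most $\Xi$. Along that sequence, Jensen's inequality gives $[1\wedge\xi^{2\alpha}]_T\ge\Xi^{-4\alpha}$.

Divide (15) by $\int^T\Psi$, which tends to infinity. By (17) and $c\to0$, the right side tends to zero along the sequence. Thus, almost surely on $\Omega_0$,

$$\kappa M^{-2\alpha}\Xi^{-4\alpha}\le CM^{-2}\Xi\qquad\text{for every integer }M\ge M_0.$$

This is impossible because $\alpha<1$. Hence $\mathbb P(\Omega_0)=0$. $\square$

### 4.3 Construction of gauges

**Proof of Theorem 4.1.** Let $y\in H\setminus\{0\}$. By strong connectivity, some node attaining $\max_iy_i>0$ has $s_i(y)>0$. The same holds for some node attaining $\min_iy_i<0$. Thus $y^TA(y)y=\sum s_iy_i^2>0$, and $\mathcal K|y|^\theta>0$. On the unit sphere of $H$,

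$$\mathcal N|y|^\theta=\frac\theta2\Big[\Big(1-\frac1N\Big)\sum_is_i-(2-\theta)\sum_is_iy_i^2\Big].\tag{18}$$

The function $|y|$ is convex, so it is always a subgauge. Theorem 4.2 gives the first assertion.

*(a)* If $N=2$, then $H$ is a line and $\mathcal N|y|=0$. So $|y|$ is also a supergauge.

*(b)* It suffices to find a subgauge of degree less than $\beta$.

*(b1)* For $\alpha<1/2$ take $|y|$. If $N\ge3$, the two nodes found above show that $A(y)$ has rank at least two. Hence $\mathcal N|y|=\frac12(\operatorname{tr}A-y^TAy)>0$ on the sphere. So $|y|^\theta$ is a subgauge for some $\theta<1$, which covers $\alpha=1/2$.

*(b2)* For each undirected edge put $W_{ij}=\sigma_{ij}^2|y_i-y_j|^{2\alpha}$. On the sphere,

$$\sum_is_iy_i^2=\sum_{\{i,j\}}W_{ij}(y_i^2+y_j^2)\le\sum_{\{i,j\}}W_{ij}=\tfrac12\sum_is_i .$$

By (18), $|y|^{2/N}$ is a subgauge, and $2/N<\beta$.

*(b3)* The common coefficient only multiplies $\mathcal N$ by a constant, so take it to be $1$. On $\mathbb R^N\setminus\{0\}$ define

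$$f=\sum_iy_i^4/|y|^4,\qquad F=\log|y|^2-\varepsilon f,\qquad0<\varepsilon<1.$$

On the unit sphere, the second and third derivatives of $f$ and $F$ have operator norms bounded by an absolute constant $C_1\ge1$. Since $|\Pi e_i-e_i|=N^{-1/2}$, for unit $y\in H$ we get

$$2\mathcal NF\ge\sum_{\{i,j\}}W_{ij}\big(D_{ij}-4C_1N^{-1/2}\big),$$

where

$$D_{ij}=(\partial_i^2+\partial_j^2)F=4(1-y_i^2-y_j^2)-\varepsilon(\partial_i^2+\partial_j^2)f .$$

At $\pm e_i$ we have $(\partial_i^2+\partial_j^2)f=-4$. So there is an absolute $b\in(0,1/2)$ such that this quantity is at most $-2$ whenever $y_i^2\vee y_j^2\ge1-2b^2$. Take $C_1\varepsilon\le b^2/4$. Then $D_{ij}\ge\varepsilon$ unless

$$1-y_i^2-y_j^2<C_1\varepsilon\quad\text{and}\quad y_i^2\vee y_j^2<1-2b^2 .$$

For such an exceptional edge, $|y_i|,|y_j|>b$, and all other coordinates have modulus below $b/2$. Hence there is at most one exceptional edge. It satisfies $W_{ij}(D_{ij}-\varepsilon)\ge-6C_1\varepsilon$.

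If it exists and $N\ge3$, connectivity supplies an adjacent edge, say $\{i,l\}$ with $l\ne j$. For this edge, $W_{il}\ge b^2/4$ and $D_{il}-\varepsilon\ge4y_j^2-3C_1\varepsilon\ge3b^2$. Therefore $\varepsilon=b^4/(8C_1)$ ensures $\sum W_{ij}(D_{ij}-\varepsilon)\ge0$ in all cases.

It follows that $\mathcal NF>0$ once $4C_1N^{-1/2}<\varepsilon$. By (9), $e^{\theta F/2}$ is then a subgauge of degree $\theta$ for every $\theta\in(0,1]$.

*(c)* By (a) and (b1), assume $N\ge3$ and $\beta\le1$. For $y\ne0$, at most one $s_i(y)$ vanishes, so $A(y)$ is positive definite on $H$. For $q\in(0,1]$, the map

$$\varphi\mapsto\mathcal N\big(|y|^q\varphi(y/|y|)\big)\big|_{|y|=1}$$

is therefore a uniformly elliptic operator with Hölder coefficients on a connected sphere. Such an operator has a real eigenvalue with a positive $C^2$ eigenfunction, by Schauder theory and the Krein–Rutman theorem. So there is a gauge $h_q$ of degree $q$ with

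$$\mathcal Nh_q=\mu(q)|y|^{-\beta}h_q .$$

For any gauge $h$ of degree $q$, comparing Hessians at the extrema of $h/h_q$ gives

$$\min_{|y|=1}\mathcal Nh/h\le\mu(q)\le\max_{|y|=1}\mathcal Nh/h .$$

Taking $h=h_{q'}^{q/q'}$ and letting $q\to q'$ shows, by (9), that $\mu$ is continuous. Taking $h=|y|$ shows that $\mu(1)\ge0$.

If $\mu(\beta)>0$, then $h_\theta$ is a subgauge for some $\theta<\beta$, and (R$_\theta$) is exact. Otherwise $\mu(\theta)=0$ for some $\theta\in[\beta,1]$. Euler's identity gives $\nabla h_\theta\ne0$, so $\mathcal Kh_\theta>0$. Thus $h_\theta$ is both a subgauge and a supergauge, and Theorem 4.2 completes the proof. $\square$

**Remark 4.1.** The following heuristic, which is not used in the proofs, explains the transition. For two agents and a small frozen gain, the density of $|\delta|$ is roughly proportional to $s^{-2\alpha}$ on $[\ell,\rho]$. For $\alpha<1/2$ its mass lies near $\rho$, and $\mathbb E\dot Q\approx c\rho^2$. For $\alpha>1/2$ its mass lies near the scale $\ell$ created by the delay. The common value is then moved mainly by rare excursions to $\rho$, and $\mathbb E\dot Q\approx\rho^3$.

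## 5 Examples

**Example 5.1 (power gains).** Let $c(t)=(1+t)^{-a}$ with $0<a\le1$. Both kinds of weak consensus hold. In the cases of Theorem 4.1(b), strong consensus holds exactly when $a>(1-\alpha)/(2-\alpha)$. This threshold moves from the additive value $1/2$ to the multiplicative value $0$. For two agents the exact condition is

$$a>\frac{1-\alpha}{2-\alpha}\wedge\frac{2(1-\alpha)}3 .$$

For instance, take $\alpha=3/4$. Two agents need $a>1/6$. Every connected undirected network with symmetric coefficients and $N\ge5$ needs $a>1/5$.

**Example 5.2 (the triangle).** Take the complete graph on three nodes with $\sigma_{ji}=1$. As $\alpha\uparrow1$, $s_i\to3y_i^2+1$ uniformly on the unit circle of $H$, where $\sum y_i^4=1/2$. So the bracket in (18) tends uniformly to $\frac52(\theta-\frac25)$.

Fix $0<\theta_-<2/5<\theta_+\le1$. For $\alpha$ near $1$, $|y|^{\theta_-}$ is a supergauge and $|y|^{\theta_+}$ is a subgauge. Testing Theorem 4.2 on power gains shows that the exact condition of Theorem 4.1(c) has $\theta\in[\theta_-,\theta_+]$. It therefore reads $\int_0^\infty c^{p(\alpha)}dt<\infty$, where

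$$(1-\alpha)\,p(\alpha)\to6/5\qquad(\alpha\uparrow1).$$

The corresponding limit is $3/2$ for two agents and $1$ for the large networks of (b3).

**Example 5.3 (removing the delays).** Let $N=2$, $1/2\le\alpha<1$ and $\tau_1=\tau_2=0$. Then $\Delta=x_1-x_2$ satisfies

$$d\Delta=-2c\Delta\,dt+c\bar\sigma|\Delta|^\alpha dw,\qquad\bar\sigma^2=\sigma_{12}^2+\sigma_{21}^2,$$

for a Brownian motion $w$. By Yamada–Watanabe uniqueness, $\Delta$ does not change sign; say $\Delta\ge0$. The nonnegative local martingale $\Delta(t)+2\int_0^tc\Delta\,ds$ converges almost surely. Hence $Q(\infty)<\infty$, and $\int_0^\infty c=\infty$ forces $\Delta\to0$.

This classical argument gives almost sure strong consensus for every gain in Assumption 2.2, including constant gains. By Theorem 3.1, no constant gain gives even weak consensus once $\tau_2>0$.

## 6 Conclusion

This work treats delayed noise intensities between the additive and multiplicative models, for scalar agents on strongly connected digraphs with the gains of Assumption 2.2. The delay in the noise term keeps the disagreement from staying far below $c(t)^{1/(1-\alpha)}$. As a result, weak consensus requires the gain conditions familiar from additive noises for every $\alpha<1$. Strong consensus allows more slowly decaying gains, and its critical exponent can depend on the network.

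The test for strong consensus is exact on all such digraphs when $\alpha\le1/2$. For $\alpha>1/2$ we have proved exactness only for the classes in Theorem 4.1. On other digraphs $A(y)$ may degenerate, and we have not constructed matching gauges; there (R$_0$) is sufficient and (R$_1$) is necessary. The smallest $N_0$ in (b3), vector-valued agents and non-monotone gains also remain to be studied.

## Appendix

**Proof of Lemma 2.1.** Every nonzero Gaussian vector $X$ in $H$, centered or not, satisfies

$$\mathbb E|X|^{-1/2}\le C(\mathbb E|X|^2)^{-1/4}.\tag{19}$$

To see this, take the coordinate with the largest second moment. It then suffices to note that $\mathbb E|a+b\zeta|^{-1/2}$ is bounded on $a^2+b^2=1$ for a standard normal $\zeta$.

Let $\Gamma(t,s)$ be the differential resolvent of the drift in (2). That is, $\partial_t\Gamma(t,s)=-c(t)B\Gamma(t-\tau_1,s)$, with $\Gamma(s,s)=I$ and $\Gamma(t,s)=0$ for $t<s$. Fix $d\in(0,\tau_2]$ with $e^{c(0)\|B\|d}\le3/2$. Then $\|\Gamma(t,s)-I\|\le1/2$ for $0\le t-s\le d$.

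For $t>0$ put $t'=(t-d)\vee0$. By variation of constants, $\delta(t)$ is the sum of an $\mathcal F_{t'}$-measurable vector and $\int_{t'}^t\Gamma(t,s)\Pi\,dn(s)$. The noise coefficients in this integral are $\mathcal F_{t'}$-measurable. So $\delta(t)$ is conditionally Gaussian. Extend $\ell$ by $\ell(0)$ to negative times, and put $Y=|\delta|/\ell$. By (3), (5) and monotonicity,

$$\mathbb E\big[|\delta(t)|^2\,\big|\,\mathcal F_{t'}\big]\ge\kappa\ell(t)^2\int_{t'}^tY(s-\tau_2)^{2\alpha}ds.\tag{20}$$

Let $u(t)=\mathbb EY(t)^{-1/2}$. On $[0,\tau_2]$, $\delta(t)$ is Gaussian, and $\mathbb E|\delta(t)|^2$ is continuous. It is positive by separation and (20). So $u$ is bounded on $[-\tau,\tau_2]$.

For $t\ge\tau_2$, (19), (20) and two applications of Jensen's inequality give

$$u(t)\le\frac Cd\int_{t-d}^t\mathbb EY(s-\tau_2)^{-\alpha/2}ds\le C\sup_{s\le t-\tau_2}u(s)^\alpha .$$

Since $\alpha<1$, induction over intervals of length $\tau_2$ bounds $u$ uniformly. $\square$

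**Proof of Lemma 2.2.** *(a)* Put $\tilde c(t)=c(t+\tau_1)\asymp c(t)$. Choose $P>0$ on $H$ with $PB+B^TP=3I$, and define

$$z=\delta(t)-B\int_{t-\tau_1}^t\tilde c(s)\delta(s)ds,\qquad J=\int_{t-\tau_1}^te^{s-t}\tilde c(s)|\delta(s)|^2ds,\qquad V=z^TPz+J.$$

Then

$$dz=-\tilde cB\delta\,dt+\Pi\,dn,\qquad\dot J\le\tilde c|\delta|^2-J,\qquad|z-\delta|^2\le CcJ.$$

In particular $V\asymp|\delta|^2+J$. Moreover, $-2\tilde cz^TPB\delta\le-2\tilde c|\delta|^2+Cc^2J$. So the drift of $V$ is at most

$$-\tilde c|\delta|^2-(1-Cc^2)J+C\dot Q .$$

Its martingale part is $dm=2z^TP\Pi\,dn$. This gives (6) for large $t$.

*(b)* For an integer $k\ge2$ put $v=\mathbb EV^k$ and $\bar v(t)=1+\max_{[t_0,t]}v$. Itô's formula, (6) and Hölder's inequality give

$$\dot v\le-\kappa cv+C_kc^2\bar v^{\,1-(1-\alpha)/k}.$$

By comparison, $\bar v\le C_k+C_k\bar v^{\,1-(1-\alpha)/k}$, so $\bar v$ is bounded. Then $\dot v\le-\kappa cv+C_kc^2$. As $c\to0$ and $\int_0^\infty c=\infty$, we get $v\to0$. The bound on suprema follows from (2) and the Burkholder–Davis–Gundy inequality.

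*(c)* We use the semimartingale convergence theorem (Liptser and Shiryaev, 1989). If $X=X(0)+A_1-A_2+m\ge0$, with $A_1,A_2$ continuous, adapted and increasing and $m$ a continuous local martingale, then almost surely on $\{A_1(\infty)<\infty\}$ the process $X$ converges and $A_2(\infty)<\infty$. By (6), on $\Omega_0$ the process $V$ converges and $\int^\infty cV\,dt<\infty$. Since $\int_0^\infty c=\infty$, its limit is zero. $\square$

**Proof of Lemma 2.3.** It is enough to consider $t\ge\tau$. For $s\in[t-\tau,t]$ put

$$R_t(s)=\ell(t)+\sup_{[t-2\tau,s]}|\delta|,\qquad\tilde n(s)=\int_{t-\tau}^sR_t^{-\alpha}dn,\qquad\bar R(t)=R_t(t).$$

The quadratic variation of $\tilde n$ is at most $Cc(t)^2$. Since $R_t$ increases, integration by parts gives $|n(s)-n(t-\tau)|\le2\bar R(t)^\alpha\max|\tilde n|$. The drift contributes at most $Cc(t)\bar R(t)$ to $\omega(t)$. Hence

$$\omega(t)\le c(t)X_1(t)\bar R(t)^\alpha,\qquad X_1=1+C\big(\max|\tilde n|/c(t)+\bar R^{1-\alpha}\big).\tag{21}$$

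The process $X_1$ has bounded moments, by Lemma 2.2(b) and the Burkholder–Davis–Gundy inequality. Since $c=\ell^{1-\alpha}$, Young's inequality gives

$$\omega\le\eta\bar R+C_\eta\ell X_1^{1/(1-\alpha)}\qquad\text{for every }\eta>0.$$

Let $J=\lfloor t/\tau\rfloor$ and $\omega_j=\omega(t-j\tau)$ for $0\le j\le J$. By Assumption 2.2, $\ell(t-j\tau)\le L^j\ell(t)$ for a constant $L\ge1$. So for $j<J$,

$$\omega_j\le\eta\Big(|\delta(t)|+\sum_{i\le j+1}\omega_i\Big)+C_\eta L^j\ell(t)X_1(t-j\tau)^{1/(1-\alpha)}.$$

Put $\lambda=1/(2L)$ and $S=\sum_{j\le J}\lambda^j\omega_j$. Multiplying by $\lambda^j$ and summing,

$$S\le2\eta|\delta(t)|+\frac{2\eta}\lambda S+C_\eta\ell(t)\sum_{j<J}2^{-j}X_1(t-j\tau)^{1/(1-\alpha)}+\lambda^J\omega_J .$$

Here $\lambda^J\le C\ell(t)$, and $\omega_J\le2\sup_{[-\tau,\tau]}|\delta|$ has all moments. Taking $\eta=\lambda/4$, we obtain $S\le|\delta(t)|+\ell(t)X_2(t)$, where $X_2$ has bounded moments. Therefore

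$$\bar R(t)\le D+\omega_0+\omega_1\le CD(1+X_2).$$

Substitution into (21) gives $Z\le1+CX_1(1+X_2)^\alpha$. $\square$

## References

Armstrong, S. N., Sirakov, B., & Smart, C. K. (2011). Fundamental solutions of homogeneous fully nonlinear elliptic equations. *Communications on Pure and Applied Mathematics*, 64.

Busse, J. (2024). Stochastic delay differential equations have blow-up solutions if and only if their instantaneous counterparts have them. arXiv:2412.13383.

Li, T., & Wang, J. (2018). Distributed averaging with random network graphs and noises. *IEEE Transactions on Information Theory*, 64. arXiv:1702.03478.

Li, T., Wu, F., & Zhang, J.-F. (2014). Multi-agent consensus with relative-state-dependent measurement noises. *IEEE Transactions on Automatic Control*, 59. arXiv:1306.5044.

Li, T., & Zhang, J.-F. (2009). Mean square average-consensus under measurement noises and fixed topologies: Necessary and sufficient conditions. *Automatica*, 45.

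Liptser, R. Sh., & Shiryaev, A. N. (1989). *Theory of Martingales*. Kluwer.

Liu, J., Liu, X., Xie, W.-C., & Zhang, H. (2011). Stochastic consensus seeking with communication delays. *Automatica*, 47.

Menshikov, M., Popov, S., & Wade, A. (2017). *Non-homogeneous Random Walks*. Cambridge University Press.

Mohammed, S.-E. A., & Scheutzow, M. K. R. (1997). Lyapunov exponents of linear stochastic functional differential equations. Part II. Examples and case studies. *Annals of Probability*, 25, 1210–1240.

Ni, Y.-H., & Li, X. (2013). Consensus seeking in multi-agent systems with multiplicative measurement noises. *Systems & Control Letters*, 62. arXiv:1302.6685.

Niu, T., & Wu, X. (2026). Non-trivial consensus on directed signed matrix-weighted networks with compound measurement noises and time-varying topologies. arXiv:2603.13828.

Revuz, D., & Yor, M. (1999). *Continuous Martingales and Brownian Motion* (3rd ed.). Springer.

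Scheutzow, M. (2013). Exponential growth rate for a singular linear stochastic delay differential equation. *Discrete and Continuous Dynamical Systems B*, 18. arXiv:1201.2599.

Yin, J., Khoo, S., Man, Z., & Yu, X. (2011). Finite-time stability and instability of stochastic nonlinear systems. *Automatica*, 47.

Zong, X., Li, T., & Zhang, J.-F. (2018). Consensus conditions of continuous-time multi-agent systems with additive and multiplicative measurement noises. *SIAM Journal on Control and Optimization*, 56.

Zong, X., Li, T., & Zhang, J.-F. (2019). Consensus conditions of continuous-time multi-agent systems with time-delays and measurement noises. *Automatica*, 99. arXiv:1602.00069.
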